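# Statistical inference for the EU portfolio in high dimensions under serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the joint central limit theorem behind the test of Bodnar et al. (2021) for the expected utility (EU) portfolio from independent normal returns to stationary mixing time series. The number of assets $p$ may be proportional to the sample size $n$, and no model is specified for the dependence across time or assets. Serial dependence can make the original estimators inconsistent, so we replace them by estimators that assign a matrix weight to each block of consecutive observations. These are asymptotically normal at rate $\sqrt n$, have an estimable covariance matrix, and lose no efficiency relative to the original estimators for independent normal returns. The condition $p/n\to c<1$ becomes the requirement that the mean squared relative error of the sample covariance matrix stay below one. This constant cannot be increased.

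## 1 Introduction

In the framework of Markowitz (1952), an investor with risk aversion $\gamma>0$ maximizes $w'\mu-\frac\gamma2w'\Sigma w$ subject to $w'\mathbf 1=1$. Here $\mu$ and $\Sigma$ are the mean and the positive definite covariance matrix of the $p$ returns. The solution is the EU portfolio
$$w_{EU}=w_{GMV}+\gamma^{-1}Q\mu,\qquad w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad Q=\Sigma^{-1}-\frac{\Sigma^{-1}\mathbf 1\mathbf 1'\Sigma^{-1}}{\mathbf 1'\Sigma^{-1}\mathbf 1}.$$
Its advantage over a given portfolio $\mathbf b$ is determined by
$$\theta=(R_{GMV},V_{GMV},s,R_b,V_b)'.$$
This vector contains the mean and variance of the global minimum variance (GMV) portfolio, the slope $s=\mu'Q\mu$ of the efficient frontier, and the mean and variance of $\mathbf b$.

Bodnar et al. (2021, Theorem 1) prove a central limit theorem for an estimator of $\theta$ when returns are independent and normal and $p/n\to c\in[0,1)$. They deduce a test based on the shrinkage intensity of Bodnar, Okhrin and Parolya (2023). Bodnar et al. (2024) establish consistency when the standardized data have independent entries. Their limit theorem still assumes normality, and their simulations show shifted distributions for GARCH returns. Related limit theorems for independent entries are due to Bai, Miao and Pan (2007) and Pan and Zhou (2011).

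Less is known outside these models. El Karoui (2010) shows that elliptical tails and serial correlation change the first-order bias of the sample frontier; see also Kan and Lassance (2025) for fat tails. Hong, Li and Pan (2026) obtain consistency for $p>n$ from independent observations when the spectrum of $\Sigma$ is bounded above and below. Chang and Kuchibhotla (2026) prove asymptotic normality for precision matrix functionals without structural assumptions, for independent observations and $p=o(n)$.

We contribute a central limit theorem for serially dependent returns with $p$ proportional to $n$, centered at the true $\theta$. The dependence may involve autocorrelation, lead-lag effects, stochastic volatility or switching correlation regimes. We also provide standard errors, a test for the EU portfolio, and an impossibility result beyond the stated range.

Several ingredients have precedents. Niu et al. (2025) reduce the bias of an inverse by scalar weights built from known leverage scores. Our weights are matrices, estimated by a program resembling covariance selection (Dempster, 1972), and their purpose is close to that of leave-out estimation (Kline, Saggio and Sølvsten, 2020). Lemma 1 draws on sequential potential arguments (Srivastava and Vershynin, 2013) and on the method of characteristics for resolvents (see, e.g., Ma and Misiakiewicz, 2026). The normal approximation uses the Stein–Tikhomirov method (Tikhomirov, 1980). The lower bound uses the second moment calculation for spiked models (Onatski, Moreira and Hallin, 2013; Perry et al., 2018).

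Section 2 recalls the existing theorem. Section 3 presents the new estimator and test, and Section 4 treats sharpness. Section 5 concludes. Proofs are in the Appendix.

## 2 Sample estimators and test theory for independent returns

Let $\hat\theta_c$ be the plug-in estimator of $\theta$, with its second and third components corrected to $\hat V_c=\hat V_{GMV}/(1-p/n)$ and $\hat s_c=(1-p/n)\hat s-p/n$. Write $V=V_{GMV}$ and $\varrho=R_b-R_{GMV}$. For independent normal returns, Bodnar et al. (2021) show that $\sqrt n(\hat\theta_c-\theta)$ is asymptotically $\mathcal N_5(0,\Omega_\alpha)$, where
$$\Omega_\alpha=\begin{pmatrix}\frac{V(1+s)}{1-c}&0&0&V&-2V\varrho\\0&\frac{2V^2}{1-c}&0&0&2V^2\\0&0&\frac{2(1+s)^2}{1-c}-2&2\varrho&-2\varrho^2\\V&0&2\varrho&V_b&0\\-2V\varrho&2V^2&-2\varrho^2&0&2V_b^2\end{pmatrix}.$$

Replacing $\Omega_\alpha$ by a long-run covariance matrix does not extend this result to time series. Consider the *repeated draws model*, with an integer $j\ge2$ and $\delta\in(0,1)$. A stationary renewal process divides time into spells of length $j$ or $j+1$, with probabilities $1-\delta$ and $\delta$. One independent $\mathcal N_p(\mu,\Sigma)$ vector is drawn per spell and observed throughout it.

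Take $j=2$ and $c=1/3$. The sample meets $J=n/(2+\delta)+o_P(n)$ spells. Each draw occurs at most three times, so $(n-1)\hat V_{GMV}/V$ is at most three times a $\chi^2_{J-p+1}$ variable. Hence $\hat V_c/V\le3/4+o_P(1)$, although every return vector is normal.

## 3 Inference based on block weighting

### 3.1 Assumptions

For each $n$, let $(x_t)$ be strictly stationary with $\beta$-mixing coefficients $\beta(k)$, and let $p/n\to c\in[0,1)$. Put $\zeta_t=\Sigma^{-1/2}(x_t-\mu)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}A'B$.

**(A1)** $\sup_n\sup_{|u|=1}E|u'\zeta_t|^q<\infty$.

**(A2)** The integers $g=g_n\ge0$ and $\ell=\ell_n\ge1$ satisfy $\beta(g+1)\le n^{-2}$, $g^4/\ell\to0$ and $\ell\le n^{1/q}$.

**(A3)** $E|n^{-1}\sum_{t=1}^n\zeta_t|^2=O(1)$ and $\limsup\rho_n<1$, where
$$\rho_n=\Big\|E\Big(\frac1n\sum_{t=1}^n\zeta_t\zeta_t'-I\Big)^2\Big\|.$$

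Assumption (A1) bounds a standardized moment of every portfolio return. If $\beta(k)\le n^Ce^{-k/C}$, then (A2) holds for large $n$ with $g=\lceil\log^2n\rceil$ and $\ell=g^5$. Polynomial mixing of sufficiently high order is also allowed. For independent normal returns one may take $g=0$ and $\ell=1$. In that case $\rho_n=(p+1)/n$, so (A3) is exactly $c<1$.

### 3.2 The estimator and its asymptotic distribution

Keep $N=\lfloor n/(\ell+g)\rfloor$ blocks of $\ell$ consecutive observations, separated by gaps of length $g$. Put $n_0=N\ell$ and $d=p+1$. Let $Y$ be the $n_0\times d$ matrix with the retained rows $(1,x_t')/\sqrt{n_0}$, and let the columns of $O$ form a basis of $\ker Y'$. The operator $\operatorname{bd}$ keeps the $N$ diagonal $\ell\times\ell$ blocks of a matrix and sets the other entries to zero.

Call a symmetric block-diagonal matrix $W$ *admissible* if $O'WO$ is positive definite. The matrix $W$ itself may be indefinite. Define
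$$\hat W=\arg\max_{W\text{ admissible}}\{\log\det(O'WO)-\operatorname{tr}W\}.\tag{1}$$
For $Y$ of full column rank and admissible $W$, write
$$\begin{pmatrix}W&Y\\Y'&0\end{pmatrix}^{-1}=\begin{pmatrix}P&\Gamma'\\\Gamma&-G\end{pmatrix}=M.\tag{2}$$
Then $P=O(O'WO)^{-1}O'$, and $G=(Y'W^{-1}Y)^{-1}$ whenever $W$ is invertible. The objective in (1) is concave, with gradient $\operatorname{bd}(P)-I$ and Hessian $-\mathcal J$, where $\mathcal J(B)=\operatorname{bd}(PBP)$.

Hats indicate evaluation at $\hat W$. With $\Gamma_i$ and $P_{ij}$ denoting the $d\times\ell$ and $\ell\times\ell$ blocks, set
$$\hat H=\hat G-\sum_{i\ne j}\hat\Gamma_i\hat P_{ij}\hat P_{ji}\hat P_{ij}\hat\Gamma_j'.\tag{3}$$
Let $a_0=(1,0')'$, $a_1=(0,\mathbf 1')'$ and $h_{kl}=a_k'\hat Ha_l$. Our estimator is
$$\hat\theta=\Big(-\frac{h_{01}}{h_{11}},\ \frac1{h_{11}},\ h_{00}-\frac{h_{01}^2}{h_{11}}-1,\ \hat R_b,\ \hat V_b\Big)',\tag{4}$$
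where $\hat R_b$ and $\hat V_b$ are the sample mean and variance of the retained $\mathbf b'x_t$. Estimators take an arbitrary value when undefined.

To describe the covariance matrix, put $z_t=(1,\zeta_t')'$ and
$$v_0=\binom{1}{-\Sigma^{1/2}Q\mu},\qquad v_1=\binom0{\Sigma^{1/2}w_{GMV}},\qquad v_2=\binom0{\Sigma^{1/2}\mathbf b}.$$
Let $e_1,\dots,e_5$ be the standard basis of $\mathbb R^5$, and put $c_{01}=c_{10}=e_1/2$, $c_{11}=e_2$, $c_{00}=-e_3$. Let $\Delta_1,\Delta_2,\dots$ be independent copies of $\Delta=n^{-1}\sum_{t=1}^nz_tz_t'-I$. Summing over $k,l\in\{0,1\}$, define
$$\psi_t=\sum_{k,l}c_{kl}(v_k'z_t)(v_l'z_t)+e_4\,v_2'z_t+e_5(v_2'z_t)^2,\qquad \chi_m=\sum_{k,l}c_{kl}\,v_k'\Delta_1\cdots\Delta_mv_l,$$
$$\Omega_n=\frac1n\operatorname{Cov}\Big(\sum_{t=1}^n\psi_t\Big)+2n\sum_{m\ge2}E\chi_m\chi_m'.\tag{5}$$
The first term is the classical long-run covariance, and the series is the effect of the dimension. Finally, let $D=\operatorname{diag}(\sqrt{V(1+s)},V,1+s,\sqrt{V_b},V_b)$.

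**Theorem 1.** *There is an absolute constant $q_0$ with the following property. If (A1)–(A3) hold with $q>q_0$, then (5) converges for large $n$, and (1) has a unique solution with probability tending to one. Uniformly for $a$ in bounded subsets of $\mathbb R^5$,*
$$E\exp\{\mathrm i\sqrt n\,a'D^{-1}(\hat\theta-\theta)\}-\exp\{-\tfrac12a'D^{-1}\Omega_nD^{-1}a\}\to0.$$
*In particular, if $D^{-1}\Omega_nD^{-1}\to\Omega$, then*
$$\sqrt n\,D^{-1}(\hat\theta-\theta)\stackrel d\to\mathcal N_5(0,\Omega).$$

No bounds on $\mu$, $\mathbf b$ or the spectrum of $\Sigma$ are needed.

**Remark 1.** For independent normal returns, $nE\Delta B\Delta=(\operatorname{tr}B)I+B'-2(a_0'Ba_0)a_0a_0'$. The series in (5) therefore contributes, asymptotically,
$$\frac c{1-c}\operatorname{diag}\big(V(1+s),\,2V^2,\,2(1+s)^2,\,0,\,0\big).$$
The first term equals $\Omega_\alpha$ evaluated at $c=0$. Their sum is $\Omega_\alpha$, so the limit law of Bodnar et al. (2021) is recovered for every $c<1$.

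**Remark 2.** Suppose the coordinates of $\zeta_t$ are independent Gaussian AR(1) processes with coefficient $\varphi$, and put $\vartheta=(1+\varphi^2)/(1-\varphi^2)$. Then $\rho_n\to c\vartheta$. Theorem 1 applies when $c\vartheta<1$, and the asymptotic variance of $\sqrt n(\hat\theta_2/V-1)$ is $2\vartheta/(1-c\vartheta)$. It also applies to the example in Section 2, where $\rho_n\to(4+5\delta)/(6+3\delta)<1$.

### 3.3 Test based on the block-weighted estimator

Put $f_0=\sqrt{n_0}\,\hat\Gamma'(a_0+\hat\theta_1a_1)$ and $f_1=\sqrt{n_0}\,\hat\theta_2\hat\Gamma'a_1$. Let $F_{kl}=\operatorname{bd}(f_kf_l')$ and $\tilde F_{kl}=\hat{\mathcal J}^{-1}F_{kl}$, where $\hat{\mathcal J}$ acts on all block-diagonal matrices. With $\hat r_t=\mathbf b'x_t-\hat R_b$, define
$$\hat\Psi_i=\sum_{t\in\text{block }i}\Big(\sum_{k,l}c_{kl}(\tilde F_{kl})_{tt}+e_4\hat r_t+e_5\hat r_t^2\Big).$$
Writing $\bar\Psi$ for their average, set
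$$\hat\Omega=\frac1{n_0}\sum_i(\hat\Psi_i-\bar\Psi)(\hat\Psi_i-\bar\Psi)'-\frac2{n_0}\sum_{k,l,k^*,l^*}c_{kk^*}c_{ll^*}'\langle F_{kl},F_{k^*l^*}-\tilde F_{k^*l^*}\rangle.\tag{6}$$
The first term approximates a block jackknife. The second removes the jackknife's overcounting of higher-order terms (cf. Efron and Stein, 1981).

**Theorem 2.** *Under the assumptions of Theorem 1, $D^{-1}(\hat\Omega-\Omega_n)D^{-1}\stackrel P\to0$. Suppose also that $s$ and $V_b$ are bounded. Let $f=f_n$ have uniformly bounded first and second derivatives on a ball of fixed radius around $\theta$, with $\liminf\nabla f(\theta)'\Omega_n\nabla f(\theta)>0$. Then*
$$\frac{\sqrt n\,\{f(\hat\theta)-f(\theta)\}}{\{\nabla f(\hat\theta)'\hat\Omega\nabla f(\hat\theta)\}^{1/2}}\stackrel d\to\mathcal N(0,1).$$

The shrinkage functional $\alpha^*$ of Bodnar et al. (2021) is a ratio of affine functions of $\theta$. It is covered when its denominator stays away from zero. It need not remain the optimal intensity under dependence, but it still vanishes under $H_0:w_{EU}=\mathbf b$.

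It can also vanish under alternatives, so we prefer the utility loss
$$L(\theta)=R_{GMV}-\frac\gamma2V_{GMV}+\frac s{2\gamma}-R_b+\frac\gamma2V_b=\frac\gamma2(\mathbf b-w_{EU})'\Sigma(\mathbf b-w_{EU}).$$
Reject $H_0$ when $\sqrt nL(\hat\theta)/(\nabla L'\hat\Omega\nabla L)^{1/2}$ exceeds the upper normal quantile. Under the conditions of Theorem 2 this test has the correct asymptotic size. Its power tends to one whenever $\sqrt nL(\theta)/(g+1)\to\infty$, by the variance bound in the proof of Theorem 1.

For $f=L$, the nondegeneracy condition holds if $\lambda_{\min}(E\Delta^2)$ stays away from zero. Indeed, with $v=v_0-\gamma v_1$ we have $|v|\ge1$, and the term $m=2$ in (5) gives $\nabla L'\Omega_n\nabla L\ge n(v'E\Delta^2v)^2/(2\gamma^2d)$.

## 4 Sharpness of the dimension condition

The constant one in (A3) cannot be increased, even for normal marginal distributions and arbitrarily small positive $c$.

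**Theorem 3.** *Let $\rho>1$, let $j\ge2$ be an integer, and let $p=\lfloor n/j\rfloor$. For sufficiently small $\delta>0$, the repeated draws model with $\mu=0$ satisfies (A1) and (A2) for every $q$, the first part of (A3), and $\limsup\rho_n\le\rho$. In this model no estimator $\tilde V$ satisfies $\tilde V/V_{GMV}\stackrel P\to1$ for every sequence of positive definite matrices $\Sigma$.*

This is a worst-case statement. It does not exclude estimation beyond the threshold within a particular time series model.

## 5 Summary

Matrix weights on blocks of observations permit $\sqrt n$ inference for the EU portfolio from a high-dimensional time series of unknown dependence structure. The range of validity is governed by $\rho_n$, and the threshold one is sharp.

The results are asymptotic. We do not compute $q_0$, and the conditions on $g$ and $\ell$ are not a tuning rule for moderate samples. For data with independent entries, the earlier limit theorems require fewer moments than ours.

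## 6 Appendix

We have $(1,x_t')'=\mathbf Lz_t$ for an invertible matrix $\mathbf L$. Replacing $(1,x_t')'$ by $z_t$ leaves $\hat W$ and $\hat P$ unchanged, and turns $\hat\Gamma$ and $\hat H$ into $\mathbf L'\hat\Gamma$ and $\mathbf L'\hat H\mathbf L$. We work in these coordinates, where $Ez_tz_t'=I$.

In Lemmas 1–5 the blocks $Z_1,\dots,Z_N\in\mathbb R^{d\times\ell}$ are independent and identically distributed, with arbitrary dependence inside a block. In these lemmas we write $n$ for $n_0$. Put $X_i=Z_i/\sqrt n$ and $\xi_t=z_t/\sqrt n$. The symbols $Z$ and $X$ denote a further independent block. The letters $i,j$ index blocks, and $t,r$ index observations or positions in a block. Define
$$\mathcal S(B)=N\,E[XX'BXX'],\qquad\mathcal R=\sum_{m\ge1}\mathcal S^m.$$

We use the stochastic domination notation of random matrix theory. Write $A\prec\varrho$, or $A=O_\prec(\varrho)$, if for all $k,\varepsilon>0$ the $L^k$ norm of $\|A\|$ is eventually at most $n^\varepsilon\varrho$, uniformly in indices and deterministic unit vectors. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. The lemmas concern any sequence of models with $n\to\infty$ and
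$$d\le n,\qquad\ell\prec1,\qquad u'z_t\prec1\quad(|u|=1),\qquad\Big\|\sum_{m\ge0}\mathcal S^m(I)\Big\|\le\kappa:=\sqrt{\log n}.\tag{7}$$

In moment calculations, an inverse is replaced by zero if it is undefined or has norm above $n$. This truncation depends only on the blocks from which the inverse is built, and will be inactive w.o.p. Algebraic identities then hold up to errors smaller than every power of $n$.

Let $\|\cdot\|_1$ be the nuclear norm. Hölder's inequality and the singular value decomposition give, for deterministic $u$ and $B$,
$$X'u\prec\frac{|u|}{\sqrt n},\qquad X'BX\prec\frac{\|B\|_1}n,\qquad\|\mathcal S(B)\|\le n^{o(1)}(E\|X'BX\|^2)^{1/2}.\tag{8}$$
The map $\mathcal S$ is self-adjoint and preserves the semidefinite order. Each power has the form $B\mapsto E[UBU']$. Cauchy–Schwarz and (7)–(8) therefore give
$$\|(1-\mathcal S)^{-1}B\|\le\kappa\|B\|,\qquad\mathcal R(uw')\prec|u||w|/n.\tag{9}$$

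We use one concentration principle. Suppose $T-T^{(i)}\prec1/n$ for every $i$, where $T^{(i)}$ does not depend on block $i$. Burkholder's inequality for the Doob martingale then gives
$$T-ET\prec n^{-1/2}.\tag{10}$$

Unless other weights are specified, unhatted matrices refer to (2) with the *oracle weights* $W_{ii}=I-X_i'X_i$. A superscript $(i)$ means that block $i$ is deleted, with the normalization and other weights unchanged. Lemmas 1–3 also hold after deleting any fixed number of blocks.

**Lemma 1.** *The oracle weights are admissible w.o.p., $M\prec1$, and $u'(G-I)w\prec n^{-1/2}$ for deterministic unit vectors $u,w$.*

*Proof of Lemma 1.* Fix an even $k\ge4$ and $\nu=n^\delta$ with $0<\delta\le1/100$. Identify $\mathbb R^d$ with the last $d$ coordinates of $\mathbb R^{n+d}$, and let $\Pi$ be the projection onto them. Let $\mathcal H_i$ be the bordered matrix in (2), built from the first $i$ blocks, with $-(1-i/N)I_d$ in place of the zero corner.

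Start from $M_0=-\Pi$. Given $M=M_i$, let $X=X_{i+1}$, and let $\iota$ contain the coordinate vectors of block $i+1$. Set
$$\tilde M=(I+M\Pi/N)^{-1}M,\qquad\epsilon=X'(\tilde M+\Pi)X,\qquad U=\iota-\tilde MX,\qquad M_{i+1}=\tilde M+U\pi U',$$
where $\pi=(I-\epsilon)^{-1}$ if $\|\epsilon\|\le1/2$ and $\pi=I$ otherwise. Note that $\tilde M\iota=0$.

As long as $\|M\|\le\nu$ and $\|\epsilon\|\le1/2$, the Woodbury and Schur formulas show that $M_{i+1}$ is $\mathcal H_{i+1}^{-1}$ padded with zeros. Moreover, $\mathcal H_{i+1}$ has exactly $d$ negative eigenvalues. This is because the corner moves through nonsingular matrices and the new Schur complement $I-\epsilon$ is positive definite.

Put $C=2(1-\mathcal S)^{-1}I$, so that $C-I=I+\mathcal S(C)$. Define
$$\mathcal C_i=I_n\oplus\{C-(i/N)(C-I)\},\qquad\mathcal Q_i=M_i\mathcal C_iM_i\succeq M_i^2,$$
and the $d\times d$ matrices
$$G_i=-\Pi M_i\Pi,\qquad A_i=I-G_i,\qquad B_i=\Pi\mathcal Q_i\Pi-C.$$
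Thus $A_0=B_0=0$. Let $[B]$ be the $L^{2k}$ norm of $\|X'BX\|$ over a fresh block, with $B$ held fixed. Let $\sigma$ be the first $i$ at which
$$\|M_i\|>\nu,\qquad[A_i]>n^{-1/4},\qquad\text{or}\qquad[B_i]>n^{-1/8},$$
and put $\sigma=N$ if there is none. For $i<\sigma$, (8) gives
$$\mathcal S(G_i^2)\preceq\mathcal S(\Pi M_i^2\Pi)\preceq\mathcal S(C)+I\preceq2\kappa I.\tag{11}$$

*Step 1: control of $A_i$ and $B_i$.* Condition on the first $i<\sigma$ blocks and omit the index $i$. We have
$$\tilde M=M-M\Pi M/N+O(\nu^3/N^2),\qquad\pi=I+\epsilon+O(\|\epsilon\|^2),$$
and $\epsilon$ has $L^{2k}$ norm $O(n^{-1/4})$. Since $EXX'=I/N$, the conditional mean of the increment of $A$ is
$$N^{-1}G\mathcal S(A)G+O_\prec(\nu^2n^{-3/2}).$$

With $\tilde{\mathcal Q}=\tilde M\mathcal C_{i+1}\tilde M$, direct multiplication gives
$$\Pi\mathcal Q_{i+1}\Pi=\Pi\{\tilde{\mathcal Q}+\tilde MX\pi X'\tilde{\mathcal Q}+\tilde{\mathcal Q}X\pi X'\tilde M+\tilde MX\pi(I+X'\tilde{\mathcal Q}X)\pi X'\tilde M\}\Pi,$$
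$$\tilde{\mathcal Q}=\mathcal Q-N^{-1}\{M\Pi\mathcal Q+\mathcal Q\Pi M+M(I_d+\mathcal S(C))M\}+O_\prec(\nu^4n^{-2}).$$
Test against unit vectors and replace $\pi$ by $I$, using (8). The conditional mean of the increment of $B$ is then
$$N^{-1}G\mathcal S(B)G+O_\prec(\nu^4n^{-5/4}).$$

The bilinear forms of the two increments are $O_\prec(\nu^2/n)$ and $O_\prec(\nu^4/n)$. Apply Burkholder's inequality to the stopped martingale parts. For $F\in\{A,B\}$ and $i\le\sigma$ we obtain
$$F_i=\frac1N\sum_{j<i}G_j\mathcal S(F_j)G_j+\mathcal E_i.\tag{12}$$
Here $u'\mathcal E_iw$ is $O_\prec(\nu^2n^{-1/2})$ for $A$ and $O_\prec(\nu^4n^{-1/4})$ for $B$. Conditioning on the fresh block shows that $[\mathcal E_i]$ obeys the same bounds.

Now $\pm G_j\mathcal S(F_j)G_j\preceq\|\mathcal S(F_j)\|G_j^2$. Applying $\mathcal S$ to (12) and using (11) yields
$$\|\mathcal S(F_i)\|\le\frac{2\kappa}N\sum_{j<i}\|\mathcal S(F_j)\|+\|\mathcal S(\mathcal E_i)\|.$$
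Gronwall's inequality costs a factor $e^{2\kappa}=n^{o(1)}$. Substitution into (12) gives, for $i\le\sigma$,
$$|u'A_iw|+[A_i]\prec\nu^4n^{-1/2},\qquad[B_i]\prec\nu^6n^{-1/4}.\tag{13}$$
Hence w.o.p. neither $A$ nor $B$ causes stopping.

*Step 2: control of the norm.* For $i<\sigma$, let $T=\operatorname{tr}M^k$. Hölder's inequality for Schatten norms gives
$$\operatorname{tr}\tilde M^k=T-\frac kN\operatorname{tr}\Pi\tilde M^{k+1}+O(\nu^2T/N^2).$$
Expand $\operatorname{tr}(\tilde M+K)^k$ in powers of $K=U\pi U'$. The linear term is $k\operatorname{tr}(\pi X'\tilde M^{k+1}X)$. By (8), its conditional mean cancels the second term above up to $O(T/N)$.

For the quadratic terms use the trace inequality familiar from the noncommutative Khintchine inequality. If $a+b=k-2$, diagonalizing $\tilde M$ and applying the weighted arithmetic-geometric mean inequality gives
$$|\operatorname{tr}\tilde M^aK\tilde M^bK|\le\operatorname{tr}\tilde M^{k-2}K^2=\operatorname{tr}\{X'\tilde M^kX\pi(I+X'\tilde M^2X)\pi\}.$$
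Replacing $\pi$ by $I$ changes the conditional mean by at most $\nu^2n^{-5/4+o(1)}T$. The remaining mean is
$$N^{-1}\operatorname{tr}\big[\Pi\tilde M^k\Pi\{I+\mathcal S(\Pi\tilde M^2\Pi)\}\big]=O(\kappa T/N)$$
by (11).

A term of degree $m\ge3$ is bounded by $2^m\prod_{a=1}^m\operatorname{tr}(U'|\tilde M|^{l_a}U)$, where $\sum l_a=k-m$. By Hölder's inequality for the spectral measure, whose mass is $\|U\|_F^2\ge1$, this is at most
$$2^k\|U\|_F^{2k-2}\{\|U\|_F^2+\operatorname{tr}X'|\tilde M|^{k-1}X\}.$$
Since $\Pi M^2\Pi\preceq C+B$, the variable $\|U\|_F^2=\ell+\operatorname{tr}X'\tilde M^2X$ has conditional $L^{2k}$ norm at most $n^{o(1)}$. The conditional mean of the last display is thus at most $\omega(1+N^{-1}\operatorname{tr}|M|^{k-1})$, for a deterministic $\omega=n^{o(1)}$. Using $\omega|\lambda|^{k-1}\le\lambda^k+\omega^k$, we conclude that
$$E[\operatorname{tr}M_{i+1}^k\mid Z_1,\dots,Z_i]\le(1+C_k\kappa/N)T+n^{o(1)}.$$
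Therefore $E\operatorname{tr}M_\sigma^k\le n^{1+o(1)}$, and $\Pr(\|M_\sigma\|>\nu)\le n^{1-k\delta+o(1)}$. The probability that $\|\epsilon\|>1/2$ at some step before stopping is $O(n^{1-k/2})$.

As $k$ is arbitrarily large and $\delta$ arbitrarily small, the two bounds follow, the second from (13). The matrix $\mathcal H_N$ is nonsingular, so $Y$ has full column rank and $\mathcal H_N$ is congruent to $O'WO\oplus\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. It has $d$ negative eigenvalues, so $W$ is admissible. If $j$ blocks are deleted, stop at $N-j$ and move the corner to zero. This preserves the inertia and changes the inverse by $O(j\nu^2/N)$. $\square$

The Schur formulas give, for $j\ne i$,
$$\begin{gathered}P_{ii}=(W_{ii}+X_i'G^{(i)}X_i)^{-1},\qquad\Gamma_i=G^{(i)}X_iP_{ii},\qquad P_{ji}=-\Gamma_j^{(i)\prime}X_iP_{ii},\\G=G^{(i)}-G^{(i)}X_iP_{ii}X_i'G^{(i)},\qquad\Gamma_j=\Gamma_j^{(i)}-\Gamma_iX_i'\Gamma_j^{(i)}.\end{gathered}\tag{14}$$
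Write $\phi_i(u)=\sqrt n\,\Gamma_i'u$, with entries $\phi_{it}(u)$. By Lemma 1, (8) and (14),
$$P_{ii}-I\prec n^{-1/2},\qquad P_{ji}\prec n^{-1/2},\qquad\phi_i(u)\prec1,\qquad\phi_j(u)-\phi_j^{(i)}(u)\prec n^{-1/2}.\tag{15}$$
Also, the column of $\sqrt nP_{ji}$ belonging to observation $t$ of block $i$ equals
$$-\phi_j^{(i)}(\xi_t)+O_\prec(n^{-1/2}).\tag{16}$$

Given $Z=(z_1,\dots,z_\ell)$, let $\eta_t(u)$ be centered jointly normal variables with
$$\operatorname{Cov}(\eta_t(u),\eta_r(w)\mid Z)=z_t'\mathcal R(uw')z_r.$$
This is a covariance by the form of the powers of $\mathcal S$. Put $\Phi_t(u)=u'z_t+\eta_t(u)$. If $|w|\prec1$ and $\xi$ is a column of a normalized block independent of $(Z,w)$, then
$$z_t'\mathcal R(\xi w')z_r\prec n^{-1/2}.\tag{17}$$
Indeed, this is a linear form in $\xi$ whose coefficient vector is $O_\prec(1)$ by (9).

**Lemma 2.** *For fixed $k$, deterministic unit vectors $u_a$, and a deterministic function $h$ with $h(Z)\prec1$,*
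$$\frac1N\sum_ih(Z_i)\prod_{a=1}^k\phi_{it_a}(u_a)=E\Big[h(Z)\prod_{a=1}^k\Phi_{t_a}(u_a)\Big]+O_\prec(n^{-1/2}).$$

The error bounds are homogeneous in the $u_a$ and involve $h$ only through its $L^m$ norms. We may therefore apply them conditionally when $h$ and the $u_a$ depend on deleted blocks.

*Proof of Lemma 2.* Deleting block $i$ changes the left side by
$$-\frac1N\sum_a\phi_i(u_a)'X_i'\Gamma^{(i)}y_a+O_\prec(1/n),$$
where $y_a$ is independent of block $i$ and has entries $O_\prec(1)$. Since $|\Gamma^{(i)}y_a|\prec\sqrt n$, the change is $O_\prec(1/n)$. By (10) and (14), it suffices to compute $E[hF]$ for $F=\prod_a z_{t_a}'Gu_a$, with $Z$ independent of $G$.

Let $F_a$ omit factor $a$. By (14),
$$F=F^{(i)}-\sum_a(u_a'G^{(i)}X_iX_i'G^{(i)}z_{t_a})F_a^{(i)}+O_\prec(1/n).\tag{18}$$
Bessel's inequality gives $E_Z[z_thF_a^{(i)}]\prec1$. Hence $E_Z[hF]$ changes by $O_\prec(1/n)$ on deleting a block, and
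$$E_Z[hF]=E[hF]+O_\prec(n^{-1/2}).\tag{19}$$

Put $T_{uw}=\mathcal S(E[Guw'G])$. This is bilinear in $u,w$ and is $O_\prec(|u||w|/n)$, so it satisfies the analogue of (17). We prove by induction on $k$ that
$$E[h\,z_t'(G-I)u\,F]=\sum_aE[h\,z_t'T_{uu_a}z_{t_a}F_a]+O_\prec(n^{-1/2}).\tag{20}$$
Since $\sum_i\Gamma_iX_i'=I$, symmetry gives
$$E[h\,u'z_tF]=N\,E[h\,u'G^{(1)}X_1P_{11}X_1'z_tF].$$
Insert (18). Its remainder contributes $O_\prec(n^{-1/2})$. In the term containing $F^{(1)}$, first average over $Z$. As $X_1'E_Z[z_thF^{(1)}]\prec n^{-1/2}$, we may replace $P_{11}$ by $I$. Averaging over $X_1$ then gives $E[h\,z_t'Gu\,F]+O_\prec(n^{-1/2})$.

Up to the same error, the remaining terms are
$$-N\sum_a\sum_{\xi,\tilde\xi}E\Big[(u'G^{(1)}\xi)(u_a'G^{(1)}\tilde\xi)\,E_Z\{h\,(\xi'z_t)(z_{t_a}'G^{(1)}\tilde\xi)F_a^{(1)}\}\Big],$$
where $\xi,\tilde\xi$ range over the columns of $X_1$. Condition on $X_1$ and use (19) to replace the inner expectation by its mean over the other blocks. In that mean, the induction hypothesis and the analogue of (17) allow us to replace $z_{t_a}'G^{(1)}\tilde\xi$ by $z_{t_a}'\tilde\xi$. Averaging the two outer factors, and then $X_1$, gives minus the sum in (20). For $k=0$ these terms are absent. This proves (20).

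Use (20) with $k=0,1$ and $h=(y'z_t)(z_r'\tilde y)$, for unit vectors $y,\tilde y$. Summing over $t,r$ and dividing by $n\ell$ yields
$$T_{uw}-\mathcal S(uw')-\mathcal S(T_{uw})\prec n^{-3/2}.$$
By (9), $T_{uw}-\mathcal R(uw')\prec n^{-3/2}$. With this replacement, (20) is the Gaussian integration by parts recursion for the moments of $\Phi$. Induction on $k$ completes the proof. $\square$

Index block-diagonal matrices by ordered pairs $\mathbf t=(t_1,t_2)$ of observations in one block. Then $\mathcal J_{\mathbf t\mathbf r}=P_{t_1r_1}P_{t_2r_2}$, so $\mathcal J$ is a principal submatrix of $P\otimes P\succeq0$. Define $\mathcal K_{\mathbf t\mathbf r}=(\xi_{t_1}'\xi_{r_1})(\xi_{t_2}'\xi_{r_2})$ for pairs in different blocks, and $\mathcal K_{\mathbf t\mathbf r}=0$ otherwise.

**Lemma 3.** *The operator $\mathcal J$ is invertible w.o.p., and $\mathcal J^{-1}=I-\mathcal K+O_\prec(n^{-1/4})\prec1$.*

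*Proof of Lemma 3.* For pairs in different blocks, put
$$\mathcal T_{\mathbf t\mathbf r}=\mathcal J_{\mathbf t\mathbf r},\qquad\mathcal V_{\mathbf t\mathbf r}=\langle\xi_{r_1}\xi_{r_2}',(1-\mathcal S)^{-1}(\xi_{t_1}\xi_{t_2}')\rangle,$$
and set both to zero otherwise. The matrices $\mathcal K,\mathcal T,\mathcal V$ are symmetric, have dimension $n\ell$, and have entries $O_\prec(1/n)$. By (15), $\mathcal J=I+\mathcal T+O_\prec(n^{-1/2})$.

Take $\mathbf t$ and $\mathbf r$ in different blocks. Condition on these blocks, delete them, and apply (15), (16) and Lemma 2. The entries of $n\mathcal V$ are the conditional means of the corresponding products of two $\Phi$'s. Thus, up to $O_\prec(n^{-3/2})$, the $(\mathbf t,\mathbf r)$ entry of $(\mathcal T-\mathcal V)^2$ is
$$\frac N{n^2}\sum_{a,b\le\ell}E_Z\operatorname{Cov}\{\Phi_a(\xi_{t_1})\Phi_b(\xi_{t_2}),\ \Phi_a(\xi_{r_1})\Phi_b(\xi_{r_2})\mid Z\}.$$
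Every term of this Gaussian covariance contains a factor of the form (17), so the entry is $O_\prec(n^{-3/2})$. Entries within one block are $O_\prec(1/n)$. Bounding row sums gives $\mathcal T-\mathcal V\prec n^{-1/4}$.

For pairs in different blocks, $(\mathcal K\mathcal V)_{\mathbf t\mathbf r}$ is conditionally a sum of independent terms of size $O_\prec(n^{-2})$. By the definition of $\mathcal S$, its conditional mean is $(1-2/N)(\mathcal V-\mathcal K)_{\mathbf t\mathbf r}$. The same row sum bound gives $(I-\mathcal K)(I+\mathcal V)=I+O_\prec(n^{-1/2})$. Hence $(I-\mathcal K)\mathcal J=I+O_\prec(n^{-1/4})$. $\square$

Let $G^{[i]}$ be the version of $\hat G$ obtained by deleting block $i$ and solving (1) again, with the same normalization. Let $I_{[i]}$ be the identity on block $i$ and zero elsewhere. Put $\mathcal L=I-\hat{\mathcal J}^{-1}$ and $F_{uw}=\operatorname{bd}(n\hat\Gamma'uw'\hat\Gamma)$.

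**Lemma 4.** *W.o.p., (1) has a unique solution, also after deleting one block. Moreover, $\hat M-M\prec n^{-1/2}$ and $\mathcal L-\mathcal K\prec n^{-1/4}$. For each deterministic unit vector $u$ there is a deterministic $\omega_u\prec1$ such that, up to errors $O_\prec(n^{-1/2})$,*
$$Z_i'G^{[i]}u=\hat\phi_i(u),\qquad n\,u'(G^{[i]}-\hat G)u=\langle I_{[i]},\hat{\mathcal J}^{-1}F_{uu}\rangle,\tag{21}$$
$$\sqrt n\Big(\sum_iu'G^{[i]}X_iX_i'u-1\Big)=\omega_u=\sqrt n\,u'(\hat G-\hat H)u.\tag{22}$$

*Proof of Lemma 4. Step 1: perturbation of the weights.* Consider any weights that are admissible w.o.p. and satisfy $M\prec1$, $\mathcal J^{-1}\prec1$, $P_{ij}\prec n^{-1/2}$ for $i\ne j$, and $R:=\operatorname{bd}(P)-I\prec\varrho\le n^{-1/2}$.

The rows of $\mathcal J-I$ have Euclidean norm $O_\prec(n^{-1/2})$. Hence $\mathcal J^{-1}=I-(\mathcal J-I)\mathcal J^{-1}$ is also $O_\prec(1)$ as an operator for the maximum entry norm. On the cube of symmetric block-diagonal $B$ with entries bounded by $n^{-1/3}$, the Neumann series gives
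$$M(W+B)=M-M(B\oplus0)M+O(\|M\|^3\|B\|^2).\tag{23}$$
All these weights are admissible w.o.p., because no eigenvalue of the bordered matrix crosses zero.

The first-order condition becomes $B=\mathcal J^{-1}(R+r(B))$, with $r$ continuous and $\|r(B)\|=O(\|M\|^3\|B\|^2)$. The right side maps the cube into itself w.o.p. Brouwer's theorem provides a solution, and it satisfies
$$B=\mathcal J^{-1}R+O_\prec(\varrho^2)\prec\varrho.\tag{24}$$
The Hessian there differs from $-\mathcal J$ by $O_\prec(\varrho)$ and is negative definite. By concavity this solution is the unique maximizer.

Lemmas 1 and 3 allow us to apply this to the oracle weights with $\varrho=n^{-1/2}$. This proves the bounds on $\hat M$ and $\mathcal L$. In particular, $\hat P_{ij}\prec n^{-1/2}$ for $i\ne j$, $\hat\phi_i(u)\prec1$, and
$$\sum_i|\hat\phi_i(u)-\phi_i(u)|^2\prec1,\qquad\|\hat P-P\|_F^2\prec1.\tag{25}$$
By Cauchy–Schwarz, hats can therefore be removed at cost $O_\prec(n^{-1/2})$ from averages of fixed polynomials in $\hat\phi_i(u)$, $\hat\phi_j(u)$ and $\sqrt n\hat P_{ij}$, $i\neq j$.

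Write $\hat{\mathcal J}=I+\hat{\mathcal T}$. Then
$$\mathcal L=\hat{\mathcal J}^{-1}\hat{\mathcal T}=\hat{\mathcal T}-\hat{\mathcal T}\hat{\mathcal J}^{-1}\hat{\mathcal T},\tag{26}$$
so $\mathcal L$ has entries $O_\prec(1/n)$.

*Step 2: deletion of a block.* Since $\hat P_{ii}=I$, deleting block $i$ while keeping the other fitted weights gives
$$\hat P^{(i)}_{jk}=\hat P_{jk}-\hat P_{ji}\hat P_{ik},\qquad\hat\Gamma_j^{(i)}=\hat\Gamma_j-\hat\Gamma_i\hat P_{ij},\qquad\hat G^{(i)}=\hat G+\hat\Gamma_i\hat\Gamma_i'.$$
These weights are admissible by restriction. Their operator $\mathcal J$ differs from a principal submatrix of the positive definite $\hat{\mathcal J}$ by a symmetric matrix with absolute row sums $O_\prec(n^{-1/2})$. Step 1 therefore applies, with $R=-\hat{\mathcal T}I_{[i]}$ and $\varrho=1/n$.

By (24) and (26), the change in weight $j$ is $-(\mathcal LI_{[i]})_{jj}+O_\prec(n^{-3/2})$. Now (23) and (14) give, up to $O_\prec(n^{-3/2})$,
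$$u'G^{[i]}X_i=u'\hat\Gamma_i+\sum_{j\ne i}u'\hat\Gamma_j(\mathcal LI_{[i]})_{jj}\hat P_{ji},\tag{27}$$
$$u'(G^{[i]}-\hat G)u=n^{-1}\langle I_{[i]}-\mathcal LI_{[i]},F_{uu}\rangle.$$
This proves (21).

*Step 3: the cubic term.* Multiply (27) by $X_i'u$ and sum over $i$. The first term sums to one. In the second, substitute (26).

The matrix $\hat{\mathcal T}\hat{\mathcal J}^{-1}\hat{\mathcal T}$ is the Gram matrix of vectors of length $O_\prec(n^{-1/2})$. Fix the four positions within the blocks. Its contribution is then a bilinear form, in vectors of length $O_\prec(1)$, of the entrywise product of a matrix $(a_j'b_i)$ with a submatrix of $\hat P-I$. Schur's inequality
$$\|(a_j'b_i\,B_{ji})\|\le\max_j|a_j|\max_i|b_i|\,\|B\|$$
bounds this contribution by $O_\prec(1/n)$. There are $\ell^4\prec1$ choices of positions. Thus the left side of (22) equals
$$\sqrt n\sum_{i\ne j}u'\hat\Gamma_j\hat P_{ji}\hat P_{ij}\hat P_{ji}X_i'u+O_\prec(n^{-1/2}).\tag{28}$$
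The right side of (22) is the same sum with $\hat\Gamma_i'u$ in place of $X_i'u$.

Remove the hats by (25). Fix block $j$, and average over $i$ using (16) and Lemma 2. The two sums produce expectations of the same products of three factors $\Phi(\xi)$, with $\xi$ a column of $X_j$, multiplied by $u'z_t$ and by $\Phi_t(u)$ respectively. By Gaussian integration by parts and (17), their difference is $O_\prec(n^{-1/2})$.

Both sums therefore equal $N^{-1}\sum_j\phi_j(u)'h(Z_j)+O_\prec(n^{-1/2})$ for the same deterministic vector function $h\prec1$. Lemma 2 gives (22) with $\omega_u=E[u'Zh(Z)]$. $\square$

For $a\in\mathbb R^5$, take the spectral decomposition
$$A=\sum_{k,l}(a'D^{-1}c_{kl})v_kv_l'=\sum_{k=0}^1\lambda_ku_ku_k'.$$
Since $|v_0|^2=1+s$, $|v_1|^2=V$ and $v_0'v_1=0$, we have $\lambda_k=O(|a|)$. Put $\Psi^0=\sum_{t\le\ell}a'D^{-1}\psi_t$ and
$$\sigma^2(a)=\frac1\ell\operatorname{Var}\Psi^0+2n\sum_{k,l}\lambda_k\lambda_l\langle u_ku_l',\mathcal S\mathcal R(u_ku_l')\rangle.\tag{29}$$

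**Lemma 5.** *Uniformly for $|a|\le\log n$,*
$$E\exp\{\mathrm i\sqrt n\,a'D^{-1}(\hat\theta-\theta)\}-e^{-\sigma^2(a)/2}\prec n^{-1/4},\qquad a'D^{-1}\hat\Omega D^{-1}a-\sigma^2(a)\prec n^{-1/4}.$$

*Proof of Lemma 5.* We have $\mathbf Lv_0=a_0+R_{GMV}a_1$ and $\mathbf Lv_1=Va_1$. With $h^*_{kl}=v_k'\hat Hv_l/(|v_k||v_l|)$, definition (4) gives
$$\frac{\hat\theta_1-R_{GMV}}{\sqrt{V(1+s)}}=-\frac{h^*_{01}}{h^*_{11}},\qquad\frac{\hat\theta_2}V=\frac1{h^*_{11}},\qquad\frac{1+\hat\theta_3}{1+s}=h^*_{00}-\frac{(h^*_{01})^2}{h^*_{11}}.$$
Lemmas 1 and 4 give $h^*-I\prec n^{-1/2}$. Let $\psi_t^*$ be the centered contribution of components four and five to $a'D^{-1}\psi_t$. Taylor expansion and (22) show that $\sqrt n\,a'D^{-1}(\hat\theta-\theta)=T+O_\prec(n^{-1/2})$, where
$$T=-\sqrt n\operatorname{tr}A(\hat G-I)+\sum_k\lambda_k\omega_{u_k}+n^{-1/2}\sum_t\psi_t^*.$$

Define $T^{[i]}$ by using $G^{[i]}$ and omitting block $i$ from the last sum. Put
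$$U_i=\sum_{t\in\text{block }i}(\psi_t^*+z_t'AG^{[i]}z_t-\operatorname{tr}AG^{[i]}),\qquad\Psi_i=\sum_{t\in\text{block }i}\Big(\psi_t^*+\sum_k\lambda_k(\hat{\mathcal J}^{-1}F_{u_ku_k})_{tt}\Big).$$
Both are $O_\prec(1)$, and $U_i$ has mean zero given the other blocks. By (21) and (22),
$$T=n^{-1/2}\sum_iU_i+O_\prec(n^{-1/2}),\qquad T-T^{[i]}=n^{-1/2}\Psi_i+O_\prec(1/n).$$
Since $E[U_ie^{\mathrm i\tau T^{[i]}}]=0$, Taylor expansion gives, for $0\le\tau\le1$,
$$E[Te^{\mathrm i\tau T}]=\mathrm i\tau E\Big[e^{\mathrm i\tau T}\frac1n\sum_iU_i\Psi_i\Big]+O_\prec(n^{-1/2}).\tag{30}$$

For $t,r$ in one block, condition on that block. By (15), (25), Lemma 2 and $\mathcal S(1+\mathcal R)=\mathcal R$,
$$(\mathcal KF_{uw})_{tr}=z_t'\mathcal R(uw')z_r+O_\prec(n^{-1/2}).$$
By Lemma 4 the same approximation holds for $\mathcal LF_{uw}$, with root mean square error $O_\prec(n^{-1/4})$ over the entries.

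Introduce
$$\Theta_1=\sum_{k,t}\lambda_k(u_k'z_t)\eta_t(u_k),\qquad\Theta_2=\sum_{k,t}\lambda_k\{\eta_t(u_k)^2-E[\eta_t(u_k)^2\mid Z]\}.$$
By (21), (25) and Lemma 2, the empirical first and second moments of $(U_i,\Psi_i)$ agree, up to $O_\prec(n^{-1/4})$, with those of
$$\big(\Psi^0-E\Psi^0+\Theta_1,\ \ \Psi^0+2\Theta_1+\Theta_2+\text{constant}\big).$$
The variables $\Psi^0,\Theta_1,\Theta_2$ are uncorrelated, and $2E\Theta_1^2/\ell$ is the second term of (29). Hence $\sigma^2(a)\ge0$ and
$$\frac1n\sum_iU_i\Psi_i=\sigma^2(a)+O_\prec(n^{-1/4}).$$
By (30), the characteristic function $\varphi$ of $T$ satisfies $d\varphi/d\tau=-\tau\sigma^2(a)\varphi+O_\prec(n^{-1/4})$. Solving this equation on $[0,1]$ proves the first claim.

In $D^{-1}\hat\Omega D^{-1}$, replacing $\hat\theta_1,\hat\theta_2,\hat R_b$ by their true values costs $O_\prec(n^{-1/2})$. Up to $O_\prec(n^{-1/4})$, the first term of (6) then contributes
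$$\ell^{-1}(\operatorname{Var}\Psi^0+4E\Theta_1^2+E\Theta_2^2).$$
Write $\tau^{kl}_{tr}=z_t'\mathcal R(u_ku_l')z_r$. Up to the same error, the subtracted term is
$$\frac2n\sum_{k,l}\lambda_k\lambda_l\langle F_{u_ku_l},\mathcal LF_{u_ku_l}\rangle=\frac2\ell\sum_{k,l,t,r}\lambda_k\lambda_lE\big[\{(u_k'z_t)(u_l'z_r)+\tau^{kl}_{tr}\}\tau^{kl}_{tr}\big]=\frac{2E\Theta_1^2+E\Theta_2^2}\ell.$$
The difference is $\sigma^2(a)$. $\square$

*Proof of Theorem 1. Step 1: finitely many moments suffice.* We claim that there is an integer $q_0\ge16$ with the following property. Consider any model with independent, identically distributed blocks such that
$$n_0\ge\max(q_0,d),\qquad\ell\le n_0^{1/q_0},\qquad\sup_{t,\,|u|=1}\|u'z_t\|_{L^{q_0}}\le n_0^{1/q_0},\qquad\Big\|\sum_{m\ge0}\mathcal S^m(I)\Big\|\le\sqrt{\log n_0}.$$
Then, for each $|a|\le\log n_0$, the first error in Lemma 5 is at most $n_0^{-1/5}$. Also, with probability at least $1-1/n_0$, (1) has a unique solution and the second error is at most $n_0^{-1/5}$.

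Otherwise, choose a counterexample for each $q_0=16,17,\dots$. This sequence satisfies (7), which contradicts Lemmas 4 and 5.

*Step 2: reduction to independent blocks.* From now on $n$ is the original sample size. The law of the retained blocks is within total variation distance $(N-1)\beta(g+1)\le1/n$ of the product of their marginal laws (Yu, 1994, Corollary 2.7). It remains to verify the condition on $\mathcal S$ and compare (29) with (5).

Let $\Xi_t=z_tz_t'-I$ and $\mathcal S_*(B)=E\Delta B\Delta$. By stationarity,
$$\mathcal S_*(B)=\frac1n\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)E\Xi_0B\Xi_k,\qquad\mathcal S(B)=\frac BN+\frac1{n_0}\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)E\Xi_0B\Xi_k.$$
Davydov's (1968) inequality bounds the covariance of functions of $x_0$ and $x_k$ by $C\beta(|k|)^{3/4}$ times the product of their $L^8$ norms. With (A1) and the singular value decomposition, this gives $\|E\Xi_0B\Xi_k\|\le C\|B\|_1$, with an additional factor $n^{-3/2}$ when $|k|>g$.

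Put $\varepsilon_n=g^2/\ell+n^{-1/3}$. Then $(g+1)^2\varepsilon_n\to0$, $n/n_0=1+O(\varepsilon_n)$, and
$$\|\mathcal S_*(B)\|\le\frac{C(g+1)}n\|B\|_1,\qquad\|\mathcal S(B)-\mathcal S_*(B)-B/N\|\le\frac{C\varepsilon_n}n\|B\|_1.\tag{31}$$

Write $\bar\zeta=n^{-1}\sum_{t=1}^n\zeta_t$. The positive semidefinite matrix $\mathcal S_*(I)=E\Delta^2$ has upper left entry $E|\bar\zeta|^2=O(1)$. Its lower right block has norm at most $\rho_n+\|E\bar\zeta\bar\zeta'\|=\rho_n+o(1)$. Hence there are constants $\rho_1<1$ and $C$ such that, for large $n$, both $\mathcal S_*(I)$ and $\mathcal S(I)$ are at most $\rho_1B_0$, where $B_0=I+Ca_0a_0'$.

By (31), both maps send $a_0a_0'$ to a matrix of norm $o(1)$. For a fixed $\rho_2\in(\rho_1,1)$, they therefore send $B_0$ to a matrix at most $\rho_2B_0$. It follows that
$$\|\mathcal S^m(I)\|+\|\mathcal S_*^m(I)\|\le C\rho_2^m\qquad(m\ge0).$$
Thus Step 1 applies for large $n$. As in (9), both maps have spectral radius at most $\rho_2$. Being self-adjoint, they have operator norm at most $\rho_2$ with respect to the Frobenius norm. In particular, (5) converges.

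*Step 3: the covariance matrix.* Integrating out $\Delta_m,\dots,\Delta_1$ in turn shows that the series in (5) contributes
$$2n\sum_{k,l}\lambda_k\lambda_l\big\langle\mathcal S_*(u_ku_l'),(1-\mathcal S_*)^{-1}\mathcal S_*(u_ku_l')\big\rangle$$
to $a'D^{-1}\Omega_nD^{-1}a$. The second term of (29) is the same expression with $n_0$ and $\mathcal S$. For $B=u_ku_l'$, (31) gives
$$\sqrt n\|\mathcal S_*B\|_F=O(g+1),\qquad\sqrt n\|(\mathcal S-\mathcal S_*)B\|_F=O(\varepsilon_n),\qquad\|\mathcal S-\mathcal S_*\|_{F\to F}=O(\varepsilon_n).$$
For bounded $a$, the two expressions are therefore $O((g+1)^2)$ and differ by $O((g+1)^2\varepsilon_n)$. By the same covariance inequality, the first terms of (5) and (29) contribute $O(g+1)$ and differ by $O(\varepsilon_n)$. Hence
$$\|D^{-1}\Omega_nD^{-1}\|=O((g+1)^2),\qquad\sigma^2(a)-a'D^{-1}\Omega_nD^{-1}a\to0.\tag{32}$$
Apply Step 1 to $\sqrt{n/n_0}\,a$. This rescaling changes $\sigma^2(a)$ by $o(1)$, which completes the proof. $\square$

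*Proof of Theorem 2.* Consistency of $\hat\Omega$ follows from Steps 1 and 2 above, (32), and polarization. Since $V\le V_b$, the matrix $D$ is bounded. Theorem 1 and (32) give $\hat\theta-\theta=O_P((g+1)/\sqrt n)$. Consequently,
$$\sqrt n\{f(\hat\theta)-f(\theta)\}=\sqrt n\,\nabla f(\theta)'(\hat\theta-\theta)+o_P(1),$$
$$\nabla f(\hat\theta)'\hat\Omega\nabla f(\hat\theta)=\nabla f(\theta)'\Omega_n\nabla f(\theta)+o_P(1).$$
For each real $\tau$, apply Theorem 1 to the bounded vector $a=\tau D\nabla f(\theta)/\{\nabla f(\theta)'\Omega_n\nabla f(\theta)\}^{1/2}$. Slutsky's lemma finishes the proof. $\square$

*Proof of Theorem 3.* Assumption (A1) holds by normality. The age of the current spell is a finite, irreducible, aperiodic Markov chain. Observations more than $j$ steps apart use different draws. Thus $\beta(k)$ decays geometrically, uniformly in $p$ and $\Sigma$, and (A2) holds.

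Let $\lambda$ be a generic spell length. Conditioning on the spells gives $E|\bar\zeta|^2\le(j+1)p/n$ and
$$\rho_n\to\frac{E\lambda^2}{jE\lambda}.$$
This limit tends to one as $\delta\downarrow0$. Fix $\delta$ so that it is at most $\rho$. The number $J$ of draws satisfies $J/p\stackrel P\to j/(j+\delta)$. Hence $J\le\vartheta p$ with probability tending to one, for some $\vartheta<1$.

Compare $\Sigma=I$ with $\Sigma_w=I-(1-p^{-2})ww'$, where $w$ is uniform on the unit sphere. Let $\tilde w$ be an independent copy of $w$. Given the spells, Gaussian integration shows that the second moment under $\Sigma=I$ of the likelihood ratio of the mixture is
$$E\{1-(1-p^{-2})^2(w'\tilde w)^2\}^{-J/2}\le\frac{\mathrm B(1/2,(p-1-J)/2)}{\mathrm B(1/2,(p-1)/2)}.$$
Here we used that $(w'\tilde w)^2$ has the $\mathrm{Beta}(1/2,(p-1)/2)$ distribution. The right side is bounded for $J\le\vartheta p$. By Cauchy–Schwarz, events whose probability vanishes under $\Sigma=I$ also have vanishing probability under the mixture.

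Suppose $\tilde V$ is ratio-consistent. Under $\Sigma=I$ we have $V_{GMV}=1/p$, so $\Pr(p\tilde V<1/2)\to0$. The same then holds under the mixture. However,
$$V_{GMV}(\Sigma_w)=\frac1{p+(p^2-1)(\mathbf 1'w)^2}\le\frac1{4p}$$
with prior probability tending to one, because $\mathbf 1'w\stackrel d\to\mathcal N(0,1)$. We can therefore select a deterministic sequence $w_n$ along which $\tilde V/V_{GMV}\ge2$ with probability tending to one. This is a contradiction. $\square$
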